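# LIPSCHITZ DONSKER CLASSES IN AND ABOVE THE CRITICAL DIMENSION

Claude

*Autonomous unpublished manuscript*

For $d\le 2k$, the laws $P$ for which the unit ball of $W^{k,\infty}(\mathbf R^d)$ is $P$-Donsker are characterized by a capacity condition. For $k=1$ this condition, which on the line is that of Giné and Zinn, is shown not to be necessary in any dimension $d\ge3$.

## 1. Introduction and results.

Given integers $k,d\ge1$, write $Df=(f,\nabla f,\dots,\nabla^kf)$ and
$$BL^k(\mathbf R^d)=W^{k,\infty}(\mathbf R^d),\qquad BL_1^k(\mathbf R^d)=\{f:\ |\nabla^jf|\le1\text{ a.e.},\ 0\le j\le k\}.$$
Functions are taken continuous, and $|\cdot|$ is the Euclidean norm of an array or the volume of a set. Thus $BL_1=BL_1^1$ is the usual bounded Lipschitz ball. Let $P$ be a Borel probability measure on $\mathbf R^d$, with empirical measures $P_n$. A class is $P$-Donsker if $n^{1/2}(P_n-P)$ converges in law to a tight limit in the space of bounded functions on the class. We write $\|P_n-P\|$ for the supremum over $BL_1^k$.

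Giné and Zinn [8] proved that $BL_1(\mathbf R)$ is $P$-Donsker exactly when
$$\sum_zP(Q_z)^{1/2}<\infty,\tag{1}$$
where the $Q_z$ are the unit lattice cubes. Van der Vaart [16], [17] showed that (1) remains sufficient when the smoothness exceeds $d/2$. This ends at the critical dimension $d=2k$, where the fine structure of $P$ matters: already the uniform law on a square fails for $BL_1(\mathbf R^2)$ ([15], [1]).

A *weight* is a function $w\ge0$ with $0<\int w<\infty$. Put
$$\mathrm{cap}_w(x)=\inf\Big\{\int|Df|^2w:\ f\in BL^k,\ f(x)=1\Big\},\qquad K(P)=\inf_w\Big(\int w\int\frac{dP}{\mathrm{cap}_w}\Big)^{1/2}.$$

**THEOREM 1.** *Let $d\le2k$. Then $BL_1^k(\mathbf R^d)$ is $P$-Donsker if and only if*
$$\int\frac{dP(x)}{\mathrm{cap}_w(x)}<\infty\quad\text{for some weight }w.\tag{2}$$
*Moreover, with $C$ depending only on $k$ and $d$,*
$$C^{-1}\sup_nn^{1/2}E\|P_n-P\|\le K(P)\le C\big(1+\liminf_nn^{1/2}E\|P_n-P\|\big).\tag{3}$$
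*The sufficiency of (2) and the first inequality hold for all $k$ and $d$.*

For $d<2k$, conditions (1) and (2) are equivalent. The substance of Theorem 1 is therefore the critical case, one in each even dimension, with no assumption on $P$. For Lipschitz functions the range of dimensions is best possible.

**THEOREM 2.** *Let $k=1$ and $d\ge3$. There is a discrete, compactly supported $P$ such that $BL_1(\mathbf R^d)$ is $P$-Donsker and (2) fails.*

So (2) characterizes the Donsker property of $BL_1(\mathbf R^d)$ if and only if $d\le2$. We do not obtain a substitute criterion for $d\ge3$, and we leave open whether (2) is necessary when $k\ge2$ and $d>2k$.

Here is the relation to other earlier work. Nickl and Pötscher [14] and Nickl [13] give sufficient conditions, and some necessary ones, for Besov balls. Dyadic transport bounds ([7], [18]) give sufficient conditions for $k=1$. The use of such Donsker theorems in optimal transport is described in [9]. Deducing the Donsker property from the central limit theorem in a Sobolev space goes back to Marcus [11], and optimizing over a weight comes from mass optimization [3]. The new point in Theorem 1 is that this method loses nothing when $d=2k$.

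The proof borrows four devices:

1. the stopped multiscale test functions of Ajtai, Komlós and Tusnády [1];
2. density stopping times [5] and random grids [12];
3. approximation by polynomials at most scales [6];
4. the subadditive effective matrices of homogenization [2].

Theorem 2 uses recursive substitution of graphs and the martingale of slopes along their paths, as in [10].

## 2. Proofs.

Until Theorem 1 is proved, $c$ and $C$ depend only on $k$ and $d$. Let $W$ be the isonormal process on $L_2(P)$. Expected suprema of $W$ are understood as suprema over finite subfamilies. By the finite-dimensional central limit theorem,
$$\mathbf G:=E\sup_{BL^k_1}W(f)\le1+\liminf_nn^{1/2}E\|P_n-P\|,$$
and $\mathbf G<\infty$ if the class is Donsker. For necessity it is thus enough to prove $K(P)\le C\mathbf G$.

**PROOF OF THE SUFFICIENCY PART OF THEOREM 1, AND OF THE CASE $d<2k$.** The seminorm $(\int|Df|^2w)^{1/2}$ defines a separable Hilbert space, on which $\delta_x$ has norm $\mathrm{cap}_w(x)^{-1/2}$. Under (2), $\delta_X$ is a square integrable random vector in the dual, so it satisfies the central limit theorem. Restriction to $BL_1^k$ maps this dual into $l^\infty(BL_1^k)$ with norm at most $((k+1)\int w)^{1/2}$. This gives sufficiency and the first inequality in (3).

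If $d<2k$, take $w=P(Q_z)^{1/2}$ on $Q_z$. Sobolev's inequality gives $K(P)\le C\sum P(Q_z)^{1/2}$. Disjoint bumps with arbitrary signs give $\sum P(Q_z)^{1/2}\le C\mathbf G$. □

Now let $d=2k$. For $F=(F_1,\dots,F_p)$, let $\|F\|_*=\operatorname{tr}(\int FF^{\mathsf T}dP)^{1/2}$, the nuclear norm of $a\mapsto a\cdot F\in L_2(P)$. It is at most $(\text{rank})^{1/2}\|F\|_{L_2(P)}$, and does not increase when an orthogonal projection is applied to the components. If $F_i(x)=\int\mathsf K(x,y)\cdot X_i(y)\,dy$, the triangle inequality gives
$$\|F\|_*\le\int|X(y)|\,\|\mathsf K(\cdot,y)\|_{L_2(P)}\,dy.\tag{4}$$
For an open cube $Q$ of side $\ell$, put
$$b(Q)=(P(Q)|Q|)^{1/2}=P(Q)^{1/2}\ell^k,\qquad G(Q)=E\sup\{W(f):|\nabla^kf|\le1,\ f=0\text{ off }Q\}.$$
The function $G$ is superadditive on disjoint cubes.

**PROPOSITION 1.** *Let $d=2k$. If $F:\mathbf R^d\to\mathbf R^p$ is supported in the concentric half of a cube $T_0$ and $|\nabla^kF|\le1$, then $\|F\|_*\le CG(T_0)$, with $C$ independent of $p$.*

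**PROOF OF THE NECESSITY PART OF THEOREM 1, GIVEN PROPOSITION 1.** Assume $\mathbf G<\infty$. A partition of unity at unit scale gives $\|F\|_*\le C\mathbf G\|DF\|_\infty$ for compactly supported $F$. Let $(e_i)$ be an orthonormal basis of $L_2(P)$. For finite sequences $F$ in $C_c^\infty$, put $\tau(F)=\sum\langle F_i,e_i\rangle$. Then $|\tau(F)|\le C\mathbf G\|DF\|_\infty$. By the Hahn–Banach and Riesz theorems, $\tau(F)=\int DF\cdot dV$ for a Hilbert space valued measure $V$ of variation at most $C\mathbf G$.

We can take $V$ absolutely continuous. Let $\tau_r(F)=\tau(F*\psi_r)$, where $\psi_r$ is a standard mollifier. The norm of $\tau-\tau_r$ is at most $Cp^{1/2}r$ plus twice the variation of the coordinates of $V$ beyond the $p$th. Hence it tends to zero with $r$. A mollified functional has an integrable density, whose $L_1$ norm is at most the norm of the original functional. Now use
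$$\tau_{r'}-\tau_r=(\tau-\tau_r)_{r'}-(\tau-\tau_{r'})_r$$
and sum along radii with $\|\tau-\tau_{r_n}\|\le2^{-n}\mathbf G$.

We obtain a kernel $V(x,y)$ such that $w(y)=\|V(\cdot,y)\|_{L_2(P)}$ has integral at most $C\mathbf G$ and
$$f(x)=\int Df(y)\cdot V(x,y)\,dy.$$
Outside one $P$-null set, $V(x,\cdot)$ is integrable and this identity holds for a countable dense set of test functions. By mollification and truncation it then holds for all $f\in BL^k$. Hence $1/\mathrm{cap}_w(x)\le\int|V(x,y)|^2/w(y)\,dy$, and $K(P)\le\int w$. □

We turn to Proposition 1. Matrices below act on the space of symmetric $k$-tensors, of dimension $q$. For a positive definite $H$ write
$$|a|_H^2=a\cdot Ha,\qquad H(\omega)=|\omega^{\otimes k}|_H^2,\qquad I(H)=\int_{S^{d-1}}\frac{d\omega}{H(\omega)}.$$

**LEMMA 1.** *Let $t$ be large and $\mathrm{Id}\preceq H\preceq t^{1/(10k)}\mathrm{Id}$. Let $Q$ have side $\ell$. Consider finitely many cubes $R$ of side at most $2^{-t}\ell$, at distance at least $\ell/t$ from $Q^c$, whose dilates $(1+1/t)R$ are disjoint. Let $\Pi$ project $L_2(P)$ onto the functions of mean zero that are constant on each $R$ and vanish elsewhere. Let $\mathcal K$ consist of the $f$ that vanish off $Q$, satisfy $|\nabla^kf|_H\le2$, and are polynomials of degree at most $k$ on each $R$. If functions $u_f$ satisfy $\|u_f1_R\|_{L_2(P)}\le\eta_R$, then*
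$$E\sup_{f\in\mathcal K}W(\Pi(f+u_f))\ge c(tI(H))^{1/2}\sum_Rb(R)-Cb(Q)-2^{-t/2}\sum_R\eta_R.$$

**PROOF.** Take $\ell=1$ and $n=t^{1/(20k)}$. Fix $\chi\in C_c^\infty$ with $\sum_{z\in\mathbf Z^d}\chi(\cdot-z)^2=1$. Let $\varphi_\alpha$ run through
$$2^{jk}\chi(2^jx-z)\cos(2\pi2^j\omega\cdot x)$$
and the corresponding sines. Here $t/(20k)\le j\le t/(10k)$, $\omega\in\mathbf Z^d$, $n\le|\omega|<2n$, and we keep those $z$ for which the support meets $\bigcup R$.

This is a Bessel family in $L_2(dx)$ with bound $C$. Indeed, by periodization and Cauchy–Schwarz, the sum of the squared coefficients of $g$ is at most
$$C\int|\hat g(\zeta)|^2\sum_{j,\omega}|\hat\chi(2^{-j}\zeta-\omega)|\,d\zeta.$$
The sum over $\omega$ is bounded, and is $O(1/t)$ unless $n/2\le2^{-j}|\zeta|\le4n$. Consequently
$$(Jf)_\alpha=\sum_Rb(R)\,(P\text{-mean of }f\text{ on }R)\,(\text{Lebesgue mean of }\varphi_\alpha\text{ on }R)$$
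defines an operator $J:L_2(P)\to l_2$ of norm at most $C$.

Since $H\preceq n^2\mathrm{Id}$, the function $H(\omega)$ changes by a bounded factor over unit distances in our annulus. As $d=2k$, it follows that $\sum_\omega1/H(\omega)\asymp I(H)$. Put
$$c_\omega=\frac{c}{H(\omega)(tI(H))^{1/2}},\qquad v_\alpha=c_\omega4^{-jk}\varphi_\alpha.$$
Then $|\nabla^kv_\alpha|_H^2\le Cc_\omega^2H(\omega)$, so $\sum_\alpha|\nabla^kv_\alpha|_H^2\le\frac12$ for small $c$. Summing over the level $j$ alone gives
$$\sum\big(|\nabla^kv_\alpha|_H+2^{-j}|\nabla\nabla^kv_\alpha|_H\big)\le Cn^{k+2}t^{-1/2}=o(1).\tag{5}$$

Let $g_\alpha$ be independent standard normals. Build $f$ level by level. Add the terms $\operatorname{sign}(g_\alpha)v_\alpha$ belonging to $(j,z)$ if and only if the sum of the preceding levels has $|\nabla^k\cdot|_H\le1$ at $2^{-j}z$. By orthogonality of martingale differences, this has probability at least $\frac12$. Apply (5) at the last accepted level whose support contains a given point: it gives $|\nabla^kf|_H\le\frac32$ everywhere.

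In $E\sum g_\alpha(Jf)_\alpha$ the off-diagonal terms vanish by symmetry. On $\bigcup R$ we have $v_\alpha\varphi_\alpha\ge0$ and $\sum v_\alpha\varphi_\alpha=\sum_{j,\omega}c_\omega$. The total error in replacing means on $R$ by values at its center is exponentially small in $t$. Hence
$$E\sum g_\alpha(Jf)_\alpha\ge c(tI(H))^{1/2}\sum b(R).$$
Also,
$$\sum_\alpha\sup_f|(Ju_f)_\alpha|\le Ctn^d2^{t/10}\sum_R|R|^{1/2}\eta_R=o(2^{-t/2})\sum_R\eta_R.\tag{6}$$
Replace $f$ on each $R$ by its Taylor polynomial, using a cutoff on $(1+1/t)R$. By (5), this changes $\nabla^kf$ by $O(t^k2^{-9t/10})$, so the result lies in $\mathcal K$. By the estimate (6), the expectation changes by $o(\sum b(R))$.

Finally, let $\pi$ project $l_2$ onto the orthogonal complement of $J1$. Then $\pi J=\pi J\Pi$. Applying $\pi$ lowers the Gaussian width of $J\mathcal K$ by at most its radius, which is at most $Cb(Q)$. The Sudakov–Fernique inequality and (6) finish the proof. □

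*A random tree of cubes.* Restrict $P$ to the support of $F$, and write $G=G(T_0)$. We may assume $0<G<\infty$. A single bump shows that $b(T_0)\le CG$.

Each cube of the tree belongs to an *epoch* $m\ge m_0$, where $m_0=m_0(k)$ is large. The parameters of epoch $m$ are
$$\Lambda=m^{12k},\qquad N=m^{70k},\qquad\delta=N^{-2},\qquad s=N^{30k^2}.$$
The root $T_0$ is a *top* of epoch $m_0$. To subdivide a cube $Q$ of side $\ell$, choose an integer $u$ uniformly in $(s,2s]$ and a uniformly translated grid of mesh $h=2^{-u}\ell$. Each cell $R^*$ at distance at least $4\delta\ell$ from $Q^c$ yields a *child* $R$, the concentric open cube of side $(1-\delta)h$. The rest of $Q$ is its *rim*.

Let $T$ be the latest top containing $Q$, and let $\rho=P(T)/|T|$. The child $R$ becomes a top of epoch $m+1$ if $P(R)/|R|\notin[\rho/2,2\rho]$, or if it lies $N$ generations below $T$. Otherwise it stays in epoch $m$. Cubes of mass zero are not subdivided, and we stop after a large finite number of generations. Let $\mathcal T(T)$ be the set of subdivided cubes whose latest top is $T$.

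For a child $R$, let $L_R$ be the Taylor polynomial of degree $k$ of $F*\psi_r$ at the center of $R$, where $r=\delta^kh$. Then $a_R=\nabla^kL_R$ satisfies $|a_R|\le1$, and $|\nabla^j(F-L_R)|\le Ch^{k-j}$ on $2R^*$ for $j\le k$. Call $R$ *flat* if $r|\nabla^{k+1}F*\psi_r|\le\delta^{2k}$ on $R^*$. In that case
$$|\nabla^j(F-L_R)|\le C(\delta h)^{k-j}\quad\text{on }R^*,\quad 0\le j\le k.\tag{7}$$
The root is declared flat, with $L_{T_0}=0$. Put
$$F_Q=\sum_{R\text{ child of }Q}(L_R-L_Q)1_R,\qquad A_T=(Ns)^{1/2}b(T).$$
Let $\nu_T$ be the sum of the volumes of the nonflat children of cubes in $\mathcal T(T)$.

**LEMMA 2.** (a) *$\|F\|_*\le2E\sum_Q\|F_Q\|_*+o(1)$ as the number of generations grows.*

(b) *Given the construction down to a top $T$, $E\nu_T\le C|T|$.*

(c) *For every tree and every $m$, the sum of $A_T$ over the tops of epoch $m$ is at most $CG$.*

**PROOF.** (a) Suppose $x\in\operatorname{supp}P$ lies in $Q$ at distance at least $5\delta\ell$ from $Q^c$. With probability at least $1-C\delta$, it lies in a child and has the same property there. Let $Z$ be the set not covered by the last generation. Then $\Pr(x\in Z)\le C\sum_mN\delta\le1/100$. Since $M\mapsto\operatorname{tr}M^{1/2}$ is concave and increasing, $E\|1_ZF\|_*\le\|F\|_*/10$. Off $Z$, the sum $\sum F_Q$ telescopes to $F+o(1)$, uniformly.

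(b) By Plancherel's theorem applied to $1_{2Q}\nabla^kF$, the sum over $u$ of $\int_Q|r\nabla^{k+1}F*\psi_r|^2$ is at most $C|Q|$. The function inside the norm is $C/r$-Lipschitz, so a nonflat cell contributes at least $c\delta^{4k+3kd}h^d$. The expected volume of the nonflat children of $Q$ is therefore at most $C\delta^{-10k^2}|Q|/s\le C|Q|/N$. Sum over at most $N$ generations.

(c) Let $B_m=\sum b(T)$ over the tops of epoch $m$. For $x\notin[\frac12,2]$ we have $x^{1/2}\le0.95(1+x)/2$. Hence the new tops in $T$ created by the density rule have $\sum b(R)\le0.95\,b(T)$. For the other new tops, Lemma 1 with $t=Ns$ and $H=\mathrm{Id}$ gives $\sum b(R)\le C(G(T)+b(T))(Ns)^{-1/2}$. Thus
$$B_{m+1}\le0.96B_m+CG(Ns)^{-1/2}.$$
Consecutive values of $Ns$ have ratio close to one, and (c) follows by induction. □

*A weight and its effective matrices.* Fix a realization of the tree. A *random function* will mean a function of $W$ with finitely many values, all in $BL^k$ and vanishing off $T_0$. Consider those $\theta\in L_\infty(T_0)$ for which some random function satisfies $|\nabla^kf|^2\le\theta$ and $EW(f)\ge G$. They form a convex set, disjoint from the open convex set $\{\operatorname{ess\,sup}\theta<1\}$. Separation and homogeneity give a positive functional $\mu_0$ on $L_\infty(T_0)$, with $\mu_0(1)=G$, such that $EW(f)\le(G\mu_0(\theta))^{1/2}$ whenever $|\nabla^kf|^2\le\theta$.

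Add to $\mu_0$, for each top $T$, Lebesgue measure on $T$ multiplied by
$$\lambda_T=m^{-2}(Ns\rho)^{1/2}=m^{-2}A_T/|T|.$$
Call the sum $\mu$, and write $\mu(U)=\mu(1_U)$. Only finite additivity will be used. By Lemma 2(c),
$$\mu(T_0)\le CG,\qquad EW(f)\le(G\mu(\theta))^{1/2}\ \text{ whenever }|\nabla^kf|^2\le\theta.\tag{8}$$

For each flat child $R$, take a cutoff $\chi_R$ equal to one near $\partial R$ and supported within $\delta h/4$ of it. These supports are disjoint. By (7), the function $\Phi=F-\sum\chi_R(F-L_R)$ satisfies $|\nabla^k\Phi|\le C$. It equals $L_R$ near $\partial R$ for every flat $R$.

For any cube $R$ of the tree, let $\mathcal V(R)$ be the span of the functions $(\Phi_i-L_{U,i})1_U$, over $i\le p$ and flat $U\subseteq R$. For a tensor $a$, let $u_R^a\in\mathcal V(R)$ minimize $\mu(|a+\nabla^ku|^21_R)$, and denote the minimum by $a\cdot\sigma(R)a$. The minimizer is unique and linear in $a$. For $R\subseteq T$,
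$$\lambda_T|R|\,\mathrm{Id}\preceq\sigma(R)\preceq\mu(R)\,\mathrm{Id}.$$
On a flat $U\subseteq R$, every element of $\mathcal V(R)$ is a polynomial of degree at most $k$ plus an element of $\mathcal V(U)$. By minimality there is therefore a matrix $M_{R,U}$ with
$$a+\nabla^ku_R^a=a'+\nabla^ku_U^{a'}\quad\text{on }U,\qquad a'=M_{R,U}a.\tag{9}$$
Thus all coarser scales act on a flat cube through only $q$ numbers.

For a subdivided $Q$, set $\sigma(\mathrm{rim})=\mu(\mathrm{rim})\mathrm{Id}$, and let $\bar\sigma(Q)$ be the sum of $\sigma$ over the children and the rim. The competitor $\sum_Ru_R^a$ gives
$$a\cdot(\bar\sigma(Q)-\sigma(Q))a=\mu\Big(\Big|\nabla^k\Big(\sum_Ru_R^a-u_Q^a\Big)\Big|^2\Big)\ge0.\tag{10}$$
Telescoping the nonnegative numbers $q\mu(Q)-\operatorname{tr}\sigma(Q)$ gives
$$\sum_{Q\subseteq T}\operatorname{tr}(\bar\sigma(Q)-\sigma(Q))\le q\mu(T).\tag{11}$$

**LEMMA 3.** *For a flat subdivided $Q$, let $\mathcal E(Q)=\sum_R\sum_i|a_{R,i}-a_{Q,i}|^2_{\sigma(R)}$, where $R$ runs over its flat children. Then $\sum_Q\mathcal E(Q)\le CG$.*

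**PROOF.** Use the inner product $\mu(\nabla^ku\cdot\nabla^kv)$. The spaces $\mathcal V(Q)\ominus\bigoplus_R\mathcal V(R)$ are mutually orthogonal. If $\Phi_{Q,i}$ denotes the projection of $\Phi_i$ onto the $Q$th, Bessel's inequality gives $\sum_{Q,i}\mu(|\nabla^k\Phi_{Q,i}|^2)\le CG$.

Write $a=a_{Q,i}$ and $a'=a_{R,i}$. On a flat child $R$,
$$\nabla^k\Phi_{Q,i}=(a'+\nabla^ku_R^{a'})-(a+\nabla^ku_Q^a).$$
So $a'-a+\nabla^ku_R^{a'-a}=\nabla^k\Phi_{Q,i}-\nabla^k(u_R^a-u_Q^a)$ there. Square, sum, and use (10), (11) and $|a_Q|\le1$. □

For $Q\in\mathcal T(T)$ put $\bar S_Q=\bar\sigma(Q)/(\lambda_T|Q|)\succeq\mathrm{Id}$. Call $Q$ *good* if it is flat and its children of density at least $\rho/2$ cover half of it. Then $\sum_Rb(R)\ge b(Q)/4$. Let $\mathcal G$ be the set of good cubes with $\bar S_Q\preceq\Lambda\,\mathrm{Id}$.

**LEMMA 4.** *With $\kappa_Q=sP(Q)I(\bar S_Q)/\lambda_T$, we have $\sum_{Q\in\mathcal G}\kappa_Q\le CG$.*

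**PROOF.** Apply Lemma 1 to the children of $Q$, with $t=s$, $H=\bar S_Q$ and $u_f=\sum_Ru_R^{\nabla^kf|_R}$. We may take $\eta_R=2\sum_e\|u_R^e\|_{L_2(P)}$, where $e$ runs over an orthonormal basis of tensors. Maximize over a suitable finite symmetric subset of $\mathcal K$. This gives a random $f_Q$ that is an odd function of the restriction of $W$ to the range of $\Pi$. These ranges are orthogonal for different $Q$, so the $f_Q$ are independent.

Put $\alpha_Q=(\kappa_Q/(\lambda_T|Q|))^{1/2}$ and $\hat f_Q=\alpha_Q(f_Q+u_{f_Q})$. Then $\alpha_Q^2\le Cm^4/N\le C$, and
$$EW(\hat f_Q)\ge\max\Big(0,\ c\kappa_Q-C2^{-s/2}\sum_R\eta_R\Big).$$
Cubes of a given epoch and a given depth below their tops are disjoint. For such a family, apply (8) to $\sum_R\operatorname{sign}(W(u_R^e))u_R^e$, noting that $\mu(|\nabla^ku_R^e|^2)\le\mu(R)$. This gives $\sum\eta_R\le CG$. Since $\sum_mN2^{-s/2}<\infty$,
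$$\sum_{\mathcal G}EW(\hat f_Q)\ge c\sum_{\mathcal G}\kappa_Q-CG.\tag{12}$$

We now add up the $\hat f_Q$ with a stopping rule. Define $J_Q(x)a$ as $a+\nabla^ku_R^a(x)$ on a child $R$, as $a$ on the rim, and as $0$ off $Q$. Set
$$\theta_Q=4\alpha_Q^2\operatorname{tr}(J_Q\bar S_Q^{-1}J_Q^{\mathsf T}).$$
Then $|\nabla^k\hat f_Q|^2\le\theta_Q$ and $\mu(\theta_Q)=4q\kappa_Q$.

Define $\varepsilon_U\in\{0,1\}$ for $U\in\mathcal G$, from large cubes to small. In the following sums $Q\in\mathcal G$ strictly contains $U$, and $M=M_{R,U}$, where $R$ is the child of $Q$ containing $U$:
$$\zeta_U=\sum_Q\varepsilon_Q\alpha_QM\,\nabla^kf_Q|_R,\qquad C_U=\sum_Q4\alpha_Q^2M\bar S_Q^{-1}M^{\mathsf T}.$$
Let $\varepsilon_U=1$ if and only if $\zeta_U\zeta_U^{\mathsf T}\preceq2qC_U$. The summands of $\zeta_U$ are martingale differences, so $E\zeta_U\zeta_U^{\mathsf T}\preceq C_U$. Markov's inequality on the range of $C_U$ gives $\Pr(\varepsilon_U=1)\ge\frac12$.

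Let $f=\sum\varepsilon_Q\hat f_Q$. Given $x$, let $U$ be the smallest cube containing $x$ with $\varepsilon_U=1$, if there is one. By (9), the larger cubes contribute $\zeta_U+\nabla^ku_U^{\zeta_U}(x)$ to $\nabla^kf(x)$. The square of this is at most $2q\sum_{Q\supsetneq U}\theta_Q(x)$. Hence $|\nabla^kf|^2\le C\sum\theta_Q$.

Moreover, $\varepsilon_Q$ and the process $W((1-\Pi)\,\cdot)$ are jointly independent of the noise defining $f_Q$, and $f_Q$ is symmetric. So $E\varepsilon_QW(\hat f_Q)=\Pr(\varepsilon_Q=1)EW(\hat f_Q)$. Now (8) and (12) give $c\sum\kappa_Q-CG\le C(G\sum\kappa_Q)^{1/2}$, which proves the lemma. □

**PROOF OF PROPOSITION 1.** Fix a top $T$ of positive mass and write $\lambda=\lambda_T$. Put $S_R=\sigma(R)/(\lambda|R|)\succeq\mathrm{Id}$ for cubes and rims in $T$. We first show that $S_R$ is seldom much smaller than $\bar S_Q$.

The matrix $\bar S_Q$ is the volume average of the $S_R$ over the children and the rim of $Q$. Expanding $(S_R^{-1}-\bar S_Q^{-1})S_R(S_R^{-1}-\bar S_Q^{-1})$ gives
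$$\begin{aligned}\sum_R|R|\,|S_R^{-1}-\bar S_Q^{-1}|^2&\le\sum_R|R|\operatorname{tr}S_R^{-1}-|Q|\operatorname{tr}\bar S_Q^{-1}\\&\le\Big[\sum_R|R|\operatorname{tr}S_R^{-1}-|Q|\operatorname{tr}S_Q^{-1}\Big]+|Q|\operatorname{tr}(\bar S_Q-S_Q).\end{aligned}$$
Over $\mathcal T(T)$ the brackets telescope to at most $q|T|$, and (11) controls the last term.

Call a child *regular* if it is flat and $|S_R^{-1}-\bar S_Q^{-1}|\le1/\Lambda$. Let $Y_Q$ be the part of $Q$ outside its regular children. The rims are disjoint, so
$$\sum_{\mathcal T(T)}|Y_Q|\le\nu_T+C\Lambda^2\big(|T|+\mu(T)/\lambda\big).\tag{13}$$
For a regular child we have $S_R\succeq S:=(\bar S_Q^{-1}+\Lambda^{-1}\mathrm{Id})^{-1}$. Note that $\frac12\mathrm{Id}\preceq S\preceq\Lambda\,\mathrm{Id}$.

Next we estimate $\|F_Q\|_*$ for a good $Q$. Start from $F-L_Q$, replace $F$ by $L_R$ on each flat child using a cutoff in $R^*$, and cut off near $\partial Q$. By (7) we obtain $\tilde F$, vanishing off $Q$, with $|\nabla^k\tilde F|\le C$. It equals $F_Q$ on the flat children and is within $Ch^k$ of $F_Q$ on the others.

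Take $\phi$ with $\hat\phi\in C_c^\infty$ equal to one near zero, and let $\phi_h=h^{-d}\phi(\cdot/h)$. Then $\tilde F*(\phi_h-\phi_\ell)=\mathsf K*\nabla^k\tilde F$, where
$$\hat{\mathsf K}(\omega)=(2\pi i)^{-k}\big(\hat\phi(h\omega)-\hat\phi(\ell\omega)\big)\frac{S\omega^{\otimes k}}{S(\omega)}.$$
By Plancherel's theorem and $\log(\ell/h)\le2s$,
$$\int|S^{-1/2}\mathsf K|^2\le CsI(S),\qquad\int|\mathsf K|^2\le C\Lambda s.$$
By (4), $\|1_Q(\tilde F*\phi_\ell)\|_*\le Cb(Q)$. Also $|F_Q-\tilde F*\phi_h|\le Ch^k$ on the children. Project in $L_2(P)$ onto the functions that are polynomials of degree at most $k$ on each child and zero elsewhere. This fixes $F_Q$ and has bounded rank on each child. Since $\sum b(R)\le b(Q)$, we get
$$\|F_Q\|_*\le\|1_{\cup R}\,\mathsf K*\nabla^k\tilde F\|_*+Cb(Q).$$

Split $\nabla^k\tilde F$ into its parts on the regular children and on $Y_Q$. By (4) and Cauchy–Schwarz, the first part contributes at most
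$$C\big(sI(S)P(Q)\big)^{1/2}\big(\mathcal E(Q)/\lambda\big)^{1/2}\le C\mathcal E(Q)+CsI(S)P(Q)/\lambda.$$
If $Q\in\mathcal G$, then $S\succeq\bar S_Q/2$ and the last term is at most $C\kappa_Q$.

Otherwise $S$ has an eigenvalue at least $\Lambda/2$. On the sphere we then have $S(\omega)\ge c(1+\Lambda g(\omega)^2)$, for a homogeneous polynomial $g$ of degree $k$ and supremum norm one. The Remez inequality [4] states that $\{|g|\le\epsilon\}$ has measure at most $C\epsilon^{1/k}$ in the unit ball. By homogeneity the same holds on the sphere. Taking $\epsilon=\Lambda^{-1/3}$ gives $I(S)\le Cm^{-4}$. These terms therefore sum over $\mathcal T(T)$ to at most $Cm^{-4}NsP(T)/\lambda=Cm^{-2}A_T$.

For the part on $Y_Q$, separate the children of density at most $2\rho$ from the others, whose total mass we call $p_Q$. The spectrum of $\mathsf K$ lies in a ball of radius $C/h$. The inequalities of Sobolev and Bernstein therefore give $\sum_Rh^d\sup_{x\in R}|\mathsf K(x-y)|^2\le C\Lambda s$. Use this in (4) for the first group, and Cauchy–Schwarz in $y$ for the second. The contribution is at most
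$$C(\Lambda s)^{1/2}\big(\rho^{1/2}|Y_Q|+(|Y_Q|p_Q)^{1/2}\big)\le C(\Lambda s\rho)^{1/2}\big(|Y_Q|+p_Q/\rho\big).$$
Children of density above $2\rho$ are tops of the next epoch, so $\sum p_Q/\rho\le|T|$.

If $Q$ is not good, cut off in $2Q$ instead and take $S=\mathrm{Id}$. This gives $\|F_Q\|_*\le Cs^{1/2}b(Q)\le C(s\rho)^{1/2}|Q|$. The volumes of these cubes sum to at most $3|T|+\nu_T$, because the sets left uncovered by children of density at least $\rho/2$ are disjoint.

Collect these bounds, using (13), $N\le s^{1/2}$ and $\Lambda^{5/2}m^2N^{-1/2}\le m^{-2}$. Summing over all tops,
$$\sum_Q\|F_Q\|_*\le C\sum_Q\mathcal E(Q)+C\sum_{\mathcal G}\kappa_Q+C\sum_Tm^{-2}\big(A_T+\mu(T)+A_T\nu_T/|T|\big).$$
Tops of one epoch are disjoint. By (8) and Lemmas 2–4, the right side is bounded by a variable of mean at most $CG$. Lemma 2(a) completes the proof. □

We now prepare for Theorem 2. A *charge system* is a finite set with amplitudes $a_x\ge0$. A *noise* is a family of independent centered variables $\xi_x$ with $E\xi_x^2\le1$. We write $\bar E$ for the supremum of the expectation over all noises. For a real function $f$, and a vector function $F=(F_x)$ with one coordinate for each charge, put
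$$\xi(f)=\sum a_x\xi_xf(x),\qquad\tau(F)=\sum a_xF_x(x).$$
We first separate these two quantities on a graph, and then move the graph into $\mathbf R^3$.

**LEMMA 5.** *For charges on a finite connected graph with edge lengths $\ell_e>0$ and root $o$, let $\mathsf G=\bar E\sup\xi(f)$ and $\mathsf T=\sup\tau(F)$. Both suprema are over 1-Lipschitz functions vanishing at $o$. The infimum $\gamma$ of $\mathsf G/\mathsf T$ over all such graphs with $\mathsf T>0$ is zero.*

**PROOF.** Suppose $\gamma>0$, and take a graph with $\mathsf T=1$ and $\mathsf G$ close to $\gamma$. We construct one with ratio below $\gamma$.

By the minimax theorem there is a symmetric probability $(\mu_e)$ on the oriented edges such that $\mathcal E(f)=\sum\mu_e|\nabla_ef|^2/\ell_e^2$ satisfies $2\tau(F)-\mathcal E(F)\le1$ whenever $F(o)=0$. Here $\nabla_e$ is the difference along $e$. Maximizing in each coordinate gives $\sum a_x^2\sup_ff(x)^2/\mathcal E(f)\le1$. Hence $Y=\sup_f\xi(f)/\mathcal E(f)^{1/2}$ has $EY^2\le1$. For 1-Lipschitz $f$ we have $\mathcal E(f)\le1$, so
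$$\xi(f)\le Y\mathcal E(f)^{1/2}\le\min(Y,\gamma Y^2/4)+\mathcal E(f)/\gamma.$$
Glue $M$ copies of the graph at the root, dividing the amplitudes and $\mu$ by $M$. There is still a 1-Lipschitz $F$ with $F(o)=0$ and $\tau(F)=1$. By a variance estimate, all 1-Lipschitz $f$ now satisfy
$$\xi(f-f(o))\le\min\big(\mathsf G,\ \gamma/4+\mathcal E(f)/\gamma\big)+U,\qquad\bar E|U|\le2M^{-1/2},\tag{14}$$
where $U$ does not depend on $f$. The constants below do not depend on $M$.

Let $H$ be large and $L=2H^2+H$. Put the vertices at height $H^2$. Add a bottom vertex at height $0$, a top vertex at height $L$, and a vertex $m_e$ at height $H^2+H$ for each unoriented edge. Add *wires* from the bottom to each old vertex, from both ends of $e$ to $m_e$, and from each $m_e$ to the top. The length of a wire is its height difference. The old edges are kept.

Let $Z=\sum\mu_e/\ell_e^2$. To choose a random wire, pick $e=(x,y)$ with probability $\mu_e/(Z\ell_e^2)$, and then a uniform height on the path from bottom to top through $x$ and $m_e$. Extend $F$ by zero at the bottom and top, and by $F(m_e)=(F(x)+F(y))/2$. Its squared slope on a random wire is $O(H^{-2})$, with mean at most $\beta+O(H^{-4})\le2\beta$, where $\beta=1/(4ZHL)$.

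Start from one wire of length $L$, rooted at its bottom. For $N=\lfloor1/(4\beta)\rfloor$ rounds, replace every wire by a scaled copy of this configuration. Successive random wires define a chain of $N$ copies. Let the copy $B$ have scale $r_B$ and lie on the chain with probability $\pi_B$. Give its charges the amplitudes $\pi_Ba_x/(Nr_B)$.

*The new value of $\mathsf T$.* In the coordinates belonging to $B$, use $r_BF$ on $B$, extended affinely in the height along its wires and by zero elsewhere. Omit $B$ if its ancestors have total squared slope above $\frac34$ on the wire it replaces. Old edges are horizontal, so the resulting function is 1-Lipschitz for large $H$. Along the chain, the total squared slope has mean at most $\frac12$ and variance $O(H^{-2})$. So the new value of $\mathsf T$ is at least $1-O(H^{-2})$.

*The new value of $\mathsf G$.* Let $f$ be 1-Lipschitz. Its slopes $S_0,\dots,S_N$ along the random wires form a martingale in $[-1,1]$. Let $f_B=(f-f(o_B))/r_B$, and let $\mathcal E_n=\mathcal E(f_B)$ for the copy replacing the $n$th wire. Of the two wires entering $m_e$, one has slope differing from $S_n$ by at least $|\nabla_ef_B|/(2H)$.

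Put $\omega=300/\gamma^2$. We have $e^u-1-u\ge\Delta^2/3$ when $|u|\ge\Delta$ and $0\le\Delta\le1$. So for large $H$,
$$E\big(e^{\omega(S_{n+1}-S_n)}\mid\text{past}\big)\ge1+\omega^2\beta\mathcal E_n/6\ge e^{\omega^2\beta\mathcal E_n/7}.$$
The average $\bar{\mathcal E}$ of the $\mathcal E_n$ therefore satisfies $Ee^{-\omega^2\bar{\mathcal E}/35}\ge e^{-2\omega}$. For every $f$, then,
$$\Pr(\bar{\mathcal E}\le\gamma^2/4)\ge\pi_0:=e^{-2\omega}-e^{-\omega^2\gamma^2/140}>0.$$
Apply (14) in each copy, and use concavity in $\mathcal E$. The constants $f(o_B)$ contribute $O_H(M^{-1/2})$, because $|f(o_B)|\le L$, the scales $r_B$ are bounded below, and $\xi(1)$ has variance $O(1/M)$. The new value of $\mathsf G$ is thus at most
$$(1-\pi_0)\mathsf G+\pi_0\gamma/2+O_H(M^{-1/2}).$$
Since $\pi_0$ depends only on $\gamma$, taking $H$ and then $M$ large contradicts the definition of $\gamma$. □

For $0\le j\le3$, let $\mathcal L_j$ be the set of Lipschitz functions on $[0,1]^3$ with $|\partial_if|\le1$ for $i\le\max(j,1)$. An *$\epsilon$-model of order $j$* consists of:

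- a charge system in $(0,1)^3$;
- a vector function $F$ obeying the bounds of $\mathcal L_j$ and vanishing on the boundary of the cube;
- finitely many lines, each parallel to an axis $i>j$, with its fixed coordinates in $[0,1)$ and a weight $\kappa>0$.

The lines define the energy $\mathcal E(f)=\sum\kappa\int|\partial_if|^2$, integrated along them inside the cube. We require
$$\tau(F)\ge1,\qquad\mathcal E(F)\le\epsilon,\qquad\bar E\sup_{f\in\mathcal L_j}\big[\xi(f-f(0))-\mathcal E(f)\big]\le\epsilon.\tag{15}$$
A model of order 3 has no lines. The next lemma removes the lines one direction at a time.

**LEMMA 6.** *For every $\epsilon\in(0,1)$ and $0\le j\le3$ there is an $\epsilon$-model of order $j$. For $j\ge1$ it can be chosen with $\sum a_x^2\le\epsilon$.*

**PROOF.** *Order zero.* Take a graph from Lemma 5 with $\mathsf T=1$ and $\mathsf G$ small, and an optimal $F$. Choose widely separated numbers $y_v$, $z_v$ for the vertices and $x_e$ for the edges. Assign to $v$ the line $\{(\cdot,y_v,z_v)\}$, and place its charge on that line. For an edge $e=\{v,v'\}$, also assign $\{(x_e,\cdot,z_v)\}$ to $v$ and $\{(x_e+\ell_e,y_{v'},\cdot)\}$ to $v'$. These two lines pass at distance $\ell_e$ in the first direction. All other pairs of lines assigned to distinct vertices are far apart.

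The function equal to $F(v)$ on the lines of $v$ is therefore 1-Lipschitz. Extend it boundedly by Kirszbraun's theorem. Give all lines a large weight $\kappa$. Up to an error $O((\mathcal E(f)/\kappa)^{1/2})$, every $f$ with $|\partial_1f|\le1$ is then 1-Lipschitz on the graph. This adds $O(1/\kappa)$ to the last quantity in (15).

Next cut off $F$ slowly inside a very large cube, so that its energy is small. Join the root to the lowest corner along its own line and two lines in a face. Give these a very large weight, which is free because $F$ vanishes on them. Rescaling gives a model of order zero.

*From $j$ to $j+1$.* Given an $\epsilon$-model of order $j$, we construct a $C\epsilon$-model of order $j+1$, with $C$ absolute. Call direction $j+1$ *vertical*, with coordinate $z$. Call the lower directions *hard* and the higher ones *soft*.

Take a rectangular grid containing the corners, the charges and the lines. Replace $F$ by its multilinear interpolant. In each nonvertical coordinate, compose it with a nondecreasing 2-Lipschitz map that fixes the grid values and is constant near each of them. Now $\mathcal E(F)\le2\epsilon$ and the hard derivatives are at most 2. Near a vertical grid segment, $F$ is an affine function of $z$ alone. Choose $A\ge1$ with $|\partial_zF|\le A$, taking $A=1$ if $j=0$.

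Add the vertical line through $0$, with a large weight $K$ to be fixed below. Let $Z$ be the total weight of the vertical lines, and put $N=\lfloor ZA^2/(4\epsilon)\rfloor$.

*The tubes.* To *fill* a vertical segment $\sigma$, choose powers of two $n\ge n'$, a small $\theta>0$, and put $r=|\sigma|/(An)$. A *copy* is a box with vertical side $Ar$, hard sides $r$ and soft sides $\theta r$. Stack $n\times n'\times n'$ copies, $n$ of them vertically, into a *tube*. Its vertical edge with the smallest horizontal coordinates is $\sigma$. Let $\Psi_B$ be the coordinatewise increasing affine map of the unit cube onto the copy $B$.

The *successors* of $\sigma$ are the images of the grid segments on the weighted vertical lines. A random successor is obtained by choosing a copy uniformly, a line in proportion to its weight, and a segment in proportion to its length.

Start from the vertical segment of length $\frac12$ at $0$, and fill for $N$ rounds, one segment at a time. Before filling a segment, cut it at the heights of all lines laid down so far and fill the pieces separately. The random chain chooses a piece in proportion to its length. Let $\pi_B$ be the probability that the chain passes through $B$, so that $\sum\pi_B=N$.

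For each tube we take $n'/n$ small, then $n$ large, then $\theta$ small. In particular, the tubes of one round have disjoint interiors. Each lies in its parent copy, where the parent's $F$ depends only on $z$.

In each tube we lay down the following.

1. Charges at the points $\Psi_B(x)$, with amplitudes $\pi_Ba_x/(Nr)$.
2. The images of the soft lines, prolonged across the unit cube, with weights $\kappa\theta\pi_B/(Nr)$. A line through a row of copies is counted once.
3. *Ties*, which are soft lines of weight $\theta^{1/2}$. Let $x$ be a point $\Psi_B(0)$, or an end of a weighted vertical line across the tube. Obtain $x'$ by replacing its soft coordinates by those of $\sigma$. The ties contain a path of at most two segments from $x$ to $x'$.

If $\mathcal E_t$ is the total energy on ties, then
$$|f(x)-f(x')|\le C_\sigma\theta^{1/4}\mathcal E_t(f)^{1/2},\tag{16}$$
with $C_\sigma$ independent of $\theta$. When $j=2$, items 2 and 3 are empty and $x'=x$. The squared amplitudes in a tube sum to $O(1/n)$, so their grand total can be made as small as we wish.

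*The vector function.* Each copy contributes $rF\circ\Psi_B^{-1}$ in its own coordinates, extended by zero. Omit a tube if its ancestors have total squared vertical slope above one on $\sigma$. Each round adds at most $2\epsilon/(ZA^2)$ to the mean of this total, so the probability of omission is at most $\frac12$. The resulting $F'$ has $\tau(F')\ge\frac12$ and $|\partial_zF'|\le2^{1/2}$. Its hard derivatives are at most 2, since only the smallest copy containing a point contributes to them.

The lines of a tube miss the interiors of all later tubes. They receive energy $O(\theta^{1/2})$ from earlier tubes. The ties lie in faces of the copies of their own tube, and so receive nothing from it. The other lines receive at most $\sum(\pi_B/N)2\epsilon$ in all from their own tubes. So $F'$ has energy at most $3\epsilon$.

*Real functions.* Let $f\in\mathcal L_{j+1}$, let $s_\sigma$ be its slope on $\sigma$, and put
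$$f_B=(f-s_\sigma z)\circ\Psi_B/r,\qquad\varphi(B)=f_B(0)-f(0)/r,\qquad g_B=\xi_B(1).$$
Here $\xi_B$ is the noise of $B$, with the old amplitudes. The tube contributes
$$\sum_B\frac{\pi_B}{N}\Big[\xi_B(f_B-f_B(0))+g_B\varphi(B)+\frac{s_\sigma}r\xi_B(z\circ\Psi_B)\Big]\tag{17}$$
to the new $\xi(f-f(0))$.

Call a term *negligible* if it is bounded by $U(1+\mathcal E_t(f)^{1/2})$, where $U$ does not depend on $f$ and $\bar EU^2$ can be made arbitrarily small by our choices for the tube. Make these choices summable over the tubes. Then all negligible terms together are at most $\mathcal E_t(f)$ plus a variable of mean at most $\epsilon$.

The last sum in (17) is negligible, since $|s_\sigma|\le1$ and it involves $nn'^2$ independent terms.

For the first sum, apply (15) to the interpolant of $f_B/2$. This bounds $\xi_B(f_B-f_B(0))$ by $2Y_B+\frac12\mathcal E_B$, where $\bar EY_B\le\epsilon$ and $\mathcal E_B$ is the energy of the interpolant of $f_B$.

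For the middle sum, index the copies by their lattice positions, and fix a power of two $M$. Round the vertical index down to a multiple of $M$. On each run of $M$ copies this changes $\sum g_B\varphi(B)$ by at most
$$\frac K2\sum(\text{vertical increments of }\varphi)^2+\frac M{2K}\Big(\sum|g_B|\Big)^2.$$
The first term is at most $\frac12\sum\mathcal E_B$, thanks to the line of weight $K$. By (16) we may then, at negligible cost, evaluate $f$ at the points $x'$. Neighboring values of $\varphi$ now differ by at most $2A$.

Round the two horizontal indices successively to multiples of $2,4,\dots,M$. Then round all three indices to multiples of $2M,4M,\dots,n'$. At scale $2^l$, the change in $\varphi$ is $O(2^l)$ and is constant on groups of $M4^{l-1}$ copies in the first stage, and of $8^{l-1}$ copies in the second. By independence, the expected cost per copy is $O(M^{-1/2})$ and $O(2^{-l/2})$, respectively. What remains is $n/n'$ values of $\varphi$, each $O(n(1+\mathcal E_t(f)^{1/2}))$ by (16) for this tube and its ancestors. Each multiplies a sum of $n'^3$ independent terms, so this remainder is negligible. Here, as in the last sum of (17), we have used that the lattice is three-dimensional.

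The remaining expected cost per copy is thus at most $C_0(M^2/K+M^{-1/2}\log M)$, where $C_0$ depends only on the old model. Fix $M$, and then $K\ge4$, to make this at most $\epsilon$.

It remains to bound $\sum(\pi_B/N)\mathcal E_B$. Its soft part is at most the energy of $f$ on the lines of item 2. Its vertical part equals $ZA^2/N\le8\epsilon$ times the sum over the rounds of $E(S'-s_\sigma)^2$, where $S'$ is the slope on the random successor. Given $\sigma$,
$$E(S'-s_\sigma)^2\le ES'^2-s_\sigma^2+2|ES'-s_\sigma|.$$
The number $ES'$ is an average of slopes along vertical lines across the whole tube. The last term is therefore negligible, by the hard Lipschitz bounds and (16). Cutting a segment can only increase the mean squared slope, and all slopes lie in $[-1,1]$. The other terms thus telescope to at most one.

Hence the last quantity in (15) is at most $C\epsilon$ for the new model. Dividing $F'$ by 2 and multiplying the amplitudes and weights by 4 completes the induction. □

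**PROOF OF THEOREM 2.** It is enough to treat $d=3$, since $\mathbf R^3$ is a 1-Lipschitz retract of $\mathbf R^d$. For $l\ge1$ take a $4^{-l}$-model of order 3 with $\sum a_x^2\le4^{-l}$. Call its set of charges $S_l$ and its vector function $F^l$. Translate the models slightly so that the $S_l$ are disjoint and miss $0$. Let $P\{x\}=a_x^2$ on $\bigcup S_l$, and put the remaining mass at $0$.

Symmetrize the empirical process, and replace the sample size $n$ by a Poisson variable of mean $n$. This costs a factor at most 4 in expectation, since that variable is at least $n$ with probability at least $\frac12$. The signed counts at the atoms, divided by $n^{1/2}a_x$, then form a noise. By (15),
$$\sup_nE\sup_{f\in BL_1}\big|n^{1/2}(P_n-P)(f1_{S_l})\big|\le4(4^{-l}+2^{-l}).$$
These bounds are summable in $l$. The empirical process is therefore approximated, uniformly in $n$, by its restrictions to finitely many atoms. So $BL_1$ is $P$-Donsker.

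On the other hand, $|DF^l|^2\le4$. For any weight $w$, Cauchy–Schwarz gives
$$1\le\tau(F^l)^2\le\Big(\int|DF^l|^2w\Big)\sum_{x\in S_l}\frac{a_x^2}{\mathrm{cap}_w(x)}\le4\int w\int_{S_l}\frac{dP}{\mathrm{cap}_w}.$$
Summing over $l$ shows that (2) fails. □

**REMARK.** One of the methods of [8] reduces the problem on the line to the central limit theorem in $L_1$, where the criterion is $\int(EY(y)^2)^{1/2}dy<\infty$. Our proof shows that for $d\le2k$, the Donsker property is equivalent to the existence of a representation $f(x)=\int Df\cdot V(x,\cdot)$ with $\int(E|V(X,y)|^2)^{1/2}dy<\infty$. (For $d<2k$, take $V(x,\cdot)=w\,Dg_x$, where $g_x$ represents $\delta_x$ in the weighted Sobolev space.) Any such representation implies (2). By Theorem 2, this reduction to $L_1$ therefore accounts for all Donsker laws of $BL_1(\mathbf R^d)$ exactly when $d\le2$.
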